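\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\Ind}{\mathbf{1}}

\begin{document}

\title{An Elementary Proof of the Exact Redundancy for Symmetric Rate-Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a uniform memoryless source on a finite alphabet with a permutation-symmetric distortion measure, Sriramu and Wagner~\cite{SW} show that prefix-free lossy coding has redundancy asymptotic to $\log n/(2n)$ at every distortion level strictly between zero and the cutoff, whether the distortion is constrained almost surely or in expectation. We give a short, self-contained proof of this theorem. The converse is a union bound over the codewords followed by Kraft's inequality. The tail estimates needed for the two directions both come from one identity for sums of independent variables, and no normal approximation is used.
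\end{abstract}

\section{Introduction}
The rate-distortion function is the limit of the best rate at which a memoryless source can be compressed to a given distortion~\cite{CT}. The amount by which the best rate at blocklength $n$ exceeds this limit is the \emph{redundancy}. We consider variable-length, prefix-free codes that meet the distortion target either in the mean (the \emph{average-distortion} constraint) or with probability one (the \emph{$d$-semifaithful} constraint).

For $d$-semifaithful codes, Zhang \emph{et al.}~\cite{ZYW} place the leading term of the redundancy between $\frac{\log n}{2n}$ and $\frac{\log n}{n}$, under regularity conditions.\footnote{Logarithms are natural and lengths are in nats, so a string of $k$ bits has length $k\log 2$. The limits in Theorem~\ref{thm:main} are the same if bits and binary logarithms are used instead.} Merhav~\cite{Merhav} had obtained the lower bound for Hamming distortion from an extension of Kraft's inequality. Sriramu and Wagner~\cite{SW} prove that for symmetric source-distortion pairs the answer is $\frac{\log n}{2n}$ under both constraints. Most of their effort goes into the average-distortion converse. They replace each pre-image set of the code by a distortion ball, control its radius with a refined Gibbs conditioning lemma, and apply sharp large-deviations bounds over a range of tilts. They then combine three distortion regimes using the curvature of the rate-distortion function.

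Fan~\cite{Fan} has since determined both redundancies for a much wider class of sources, working with the functional information (see also~\cite{FHAL}). Fan's converse uses a single tilt and needs no curvature. It bounds the probability of a set in terms of the conditional mean of the information density on that set, using a change-of-measure lemma and the Kolmogorov--Rogozin inequality, and then integrates over level sets of the likelihood ratio. The $d$-semifaithful achievability requires a separate estimate of ball probabilities.

We give a simpler proof of the theorem of~\cite{SW}. Like Fan, we use a single tilt. The first simplification is to postpone all averaging to the last line of the converse. A union bound over the codewords and Kraft's inequality show that the information density minus the codeword length has tail $O(e^{-t}/\sqrt{n})$, whatever the distortion of the code. Integrating this tail gives the result. Pre-image sets, conditional means and functional information do not appear. This type of argument goes back to Barron's lemma in lossless coding~\cite{Barron}, with lossy versions due to Kontoyiannis~\cite{Kontoyiannis} and, for fixed-length codes, Kostina and Verd\'u~\cite[Theorem~7]{KV}. Up to sign, the variable we bound is one of the pointwise redundancies studied by Li~\cite{Li}. Our observation is that the factor $1/\sqrt{n}$ survives the union bound, and that this is all the average-distortion converse needs.

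The second simplification concerns that factor. The two tail bounds we use (Lemma~\ref{lem:tail}) are known, and are usually derived from the Berry--Esseen theorem or its refinements; see~\cite{BR} and~\cite[Lemma~47]{PPV}. We read both off one identity, which compares the probability of an interval with a mean absolute deviation. The identity is familiar from Stein's method, where it underlies zero biasing and gives upper bounds on interval probabilities~\cite{GR,CGS}. For Bernoulli variables it is de Moivre's formula for the mean absolute deviation~\cite{DZ}. Evaluated at the mean, it also gives the lower bound needed for achievability. The code itself is that of~\cite{ZYW}, with the index encoded as in~\cite{SW}.

The only outside results used for the main theorem are Kraft's inequality and its converse, the nonnegativity of relative entropy, and H\"older's inequality. Section~\ref{sec:straight}, on which the theorem does not depend, shows how far the same converse goes without symmetry.

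\section{Problem Setup}
Let $\mathcal{X}$ and $\mathcal{Y}$ be finite alphabets, let $X^n$ be i.i.d.\ with marginal $P_X$, and let $d:\mathcal{X}\times\mathcal{Y}\to[0,\infty)$. For blocks, write $d(x^n,y^n)=\frac1n\sum_{i=1}^n d(x_i,y_i)$. The definitions below are those of~\cite{SW}, except that we do not need $|\mathcal{X}|=|\mathcal{Y}|$.

\begin{definition}\label{def:sym}
The pair $(P_X,d)$ is \emph{symmetric} if
\begin{enumerate}[i)]
\item the rows of the matrix $d$ are permutations of one another, and so are its columns;
\item $P_X$ is uniform;
\item no column $d(\cdot,y)$ is identically zero; and
\item every row $d(x,\cdot)$ contains a zero.
\end{enumerate}
\end{definition}

\begin{definition}
A \emph{stochastic scheme} consists of common randomness $U\in\mathcal{U}$ independent of $X^n$, an encoder $f:\mathcal{X}^n\times\mathcal{U}\to\{0,1\}^*$ such that $f(\mathcal{X}^n,u)$ is prefix-free for each $u$, and a decoder $g:\{0,1\}^*\times\mathcal{U}\to\mathcal{Y}^n$. With $\ell(\cdot)$ denoting length in nats, put
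\begin{equation*}
L=\ell(f(X^n,U)),\qquad Y^n=g(f(X^n,U),U).
\end{equation*}
Then $R_n(D)$ is the infimum of $E[L]/n$ over schemes with $E[d(X^n,Y^n)]\le D$, and $\overline{R_n}(D)$ is the infimum over schemes with $d(X^n,Y^n)\le D$ almost surely. In particular, $R_n(D)\le\overline{R_n}(D)$.
\end{definition}

\subsection{Rate-Distortion function}
\begin{definition}
The \emph{rate-distortion function} $R_I(D)$ is the minimum of $I(X;Y)$ over channels $P_{Y|X}$ with $E[d(X,Y)]\le D$. The \emph{cutoff distortion} is $D^*=\min_y E[d(X,y)]$.
\end{definition}

Fix a symmetric pair and $0<D<D^*$. Let $\bar Y$ be uniform on $\mathcal{Y}$ and independent of $X$, and let $Z=d(X,\bar Y)$. By i) and ii), the law of $d(X,y)$ does not depend on $y$, and that of $d(x,\bar Y)$ does not depend on $x$. Averaging over $y$ and over $x$ shows that
\begin{equation}\label{eq:sym}
d(X,y)\overset{\text{law}}{=}Z\overset{\text{law}}{=}d(x,\bar Y)\quad\text{for all }x,y.
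\end{equation}
Thus $Z$ has mean $D^*$, and by iii) and iv) it is nonconstant with minimum $0$. The ratio $E[Ze^{-\lambda Z}]/E[e^{-\lambda Z}]$ is continuous in $\lambda$, equals $D^*$ at $\lambda=0$, and tends to $0$ as $\lambda\to\infty$. Choose $\lambda>0$ at which it equals $D$, and define the \emph{information density}
\begin{equation*}
\imath(x,y)=-\lambda d(x,y)-\log E[e^{-\lambda Z}].
\end{equation*}
The variable $V=\imath(X,\bar Y)$ is nonconstant, $E[e^V]=1$, and
\begin{equation*}
\mu:=E[Ve^V]=-\lambda D-\log E[e^{-\lambda Z}].
\end{equation*}
For blocks of any length $n\ge1$, we therefore have
\begin{align}
\imath(x^n,y^n)&:=\sum_{i=1}^n\imath(x_i,y_i)\nonumber\\
&\phantom{:}=n\mu+n\lambda\bigl(D-d(x^n,y^n)\bigr).\label{eq:affine}
\end{align}
The following standard fact identifies $\mu$.

\begin{lemma}\label{lem:rd}
For a symmetric pair and $0<D<D^*$, we have $R_I(D)=\mu$.
\end{lemma}
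\begin{proof}
By \eqref{eq:sym} and $E[e^V]=1$, the function $P_X(x)P_{\bar Y}(y)e^{\imath(x,y)}$ is a joint distribution with marginals $P_X$ and $P_{\bar Y}$. Its expected distortion is $D$ and its mutual information is $\mu$, so $R_I(D)\le\mu$. Conversely, $P_X(\cdot)e^{\imath(\cdot,y)}$ is a distribution for each $y$. Since relative entropy is nonnegative, every channel satisfies
\begin{equation}\label{eq:gibbs}
I(X;Y)-E[\imath(X,Y)]=E\left[\log\frac{P_{X|Y}(X|Y)}{P_X(X)e^{\imath(X,Y)}}\right]\ge0.
\end{equation}
If $E[d(X,Y)]\le D$, then $E[\imath(X,Y)]\ge\mu$ by \eqref{eq:affine}.
\end{proof}

\section{Main Result}
We state the theorem of~\cite{SW} with a remainder of order $1/n$, which the proof in~\cite{SW} also yields.

\begin{theorem}\label{thm:main}
For a symmetric pair and $0<D<D^*$, there is a constant $K$, depending only on the pair and on $D$, such that for all $n\ge1$,
\begin{align*}
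R_I(D)+\frac{\log n}{2n}-\frac Kn&\le R_n(D)\le\overline{R_n}(D)\\
&\le R_I(D)+\frac{\log n}{2n}+\frac Kn.
\end{align*}
In particular,
\begin{equation*}
\lim_{n\to\infty}\frac{\overline{R_n}(D)-R_I(D)}{(\log n)/n}
=\lim_{n\to\infty}\frac{R_n(D)-R_I(D)}{(\log n)/n}=\frac12.
\end{equation*}
\end{theorem}

Each direction uses one half of the next lemma, applied to $V=\imath(X,\bar Y)$.

\begin{lemma}\label{lem:tail}
Let $V$ be a nonconstant random variable with finitely many values and $E[e^V]=1$. Let $\mu=E[Ve^V]$, and let $T_n$ be a sum of $n$ independent copies of $V$. There are constants $c,C>0$, depending only on the law of $V$, such that for all $n\ge1$ and all real $t$,
\begin{align}
\Pr(T_n\ge n\mu)&\ge\frac{c}{\sqrt n}\,e^{-n\mu},\label{eq:lower}\\
\Pr(T_n\ge t)&\le\frac{C}{\sqrt n}\,e^{-t}.\label{eq:upper}
\end{align}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{Proof of the achievability result}
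Let $U=(\bar Y^n(1),\bar Y^n(2),\dots)$ be an infinite list of independent uniform elements of $\mathcal{Y}^n$. Discarding a null set, we may assume that every element of $\mathcal{Y}^n$ appears in it. The encoder describes the first index $J$ with $d(X^n,\bar Y^n(J))\le D$, which exists by iv), and the decoder outputs $\bar Y^n(J)$. This scheme is $d$-semifaithful.

By \eqref{eq:sym} and \eqref{eq:affine}, for every $x^n$, each entry of the list is within distortion $D$ of $x^n$ with the same probability $p=\Pr(T_n\ge n\mu)\in(0,1)$. Hence $J$ is geometric with parameter $p$, and
\begin{equation*}
H(J)=\log\frac1p+\frac{1-p}{p}\log\frac1{1-p}\le\log\frac1p+1.
\end{equation*}
Encode $J$ with a Shannon code for this distribution, so that $E[L]\le H(J)+\log2$. By \eqref{eq:lower} and Lemma~\ref{lem:rd},
\begin{equation*}
n\overline{R_n}(D)\le nR_I(D)+\frac12\log n+\log\frac{2e}{c}.
\end{equation*}

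\section{Proof of the converse result}\label{sec:converse}
By \eqref{eq:sym}, $\imath(X^n,y^n)$ has the law of $T_n$ for every fixed $y^n$. So \eqref{eq:upper} reads
\begin{equation}\label{eq:fixedy}
\Pr\bigl(\imath(X^n,y^n)\ge t\bigr)\le e^{-t-\gamma},\qquad\gamma:=\log\frac{\sqrt n}{C}.
\end{equation}
Take any scheme with $E[d(X^n,Y^n)]\le D$ and $E[L]<\infty$, and let
\begin{equation*}
W=\imath(X^n,Y^n)-L+\gamma.
\end{equation*}
Conditioning on $U=u$ does not change the law of $X^n$. A union bound over the codewords $s\in f(\mathcal{X}^n,u)$, then \eqref{eq:fixedy}, and then Kraft's inequality give
\begin{align*}
&\Pr(W\ge t\mid U=u)\\
&\qquad\le\sum_s\Pr\bigl(\imath(X^n,g(s,u))\ge\ell(s)+t-\gamma\bigr)\\
&\qquad\le\sum_s e^{-\ell(s)-t}\le e^{-t}.
\end{align*}
It follows that $E[W]\le\int_0^\infty e^{-t}\,dt=1$. On the other hand, $E[\imath(X^n,Y^n)]\ge nR_I(D)$ by \eqref{eq:affine}, Lemma~\ref{lem:rd} and the distortion constraint. Thus $E[L]\ge nR_I(D)+\gamma-1$, and so
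\begin{equation*}
nR_n(D)\ge nR_I(D)+\frac12\log n-\log(eC).
\end{equation*}
This proves Theorem~\ref{thm:main}.\hfill$\square$

\section{On Straight Rate-Distortion Functions}\label{sec:straight}
Sriramu and Wagner~\cite[Section~VI]{SW} point out that without symmetry the converse can fail if $R_I$ is a straight line from $D$ to $D^*$. The argument above shows that, for finite alphabets, this is the only obstruction. With a remainder of $o(\frac{\log n}{n})$, this also follows from Fan's formula~\cite[Corollary~1]{Fan}.

\begin{proposition}
Let the alphabets be finite, let $P_X$ have full support, and assume only condition iv) of Definition~\ref{def:sym}. If $0<D<D^*$ and $R_I$ is not affine on $[D,D^*]$, then
\begin{equation*}
R_n(D)\ge R_I(D)+\frac{\log n}{2n}-O\left(\frac1n\right).
\end{equation*}
\end{proposition}
\begin{proof}
The dual form of the rate-distortion function~\cite[Section~9.4]{Gallager},~\cite{Csiszar} provides $\lambda>0$ and $\jmath:\mathcal{X}\to\mathbb{R}$ with $E[\jmath(X)]=R_I(D)$ such that
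\begin{equation*}
\imath(x,y):=\jmath(x)+\lambda(D-d(x,y))
\end{equation*}
satisfies $E[e^{\imath(X,y)}]\le1$ for every $y$. Extend $\imath$ additively to blocks. The distortion constraint still gives $E[\imath(X^n,Y^n)]\ge nR_I(D)$, so Section~\ref{sec:converse} applies once \eqref{eq:fixedy} is established for some $C$.

Inequality \eqref{eq:gibbs} remains valid, so the decreasing line $D'\mapsto R_I(D)+\lambda(D-D')$ lies on or below $R_I$. If $\imath(\cdot,y)\equiv0$ for some $y$, this line vanishes at $E[d(X,y)]\ge D^*$. Since $R_I(D^*)=0$, it then meets $R_I$ at $D^*$ as well as at $D$. By convexity $R_I$ is affine on $[D,D^*]$, contrary to hypothesis.

Hence each $\imath(X,y)$ is either nonconstant or a negative constant $-\delta$. In both cases, a sum of $m\ge1$ independent copies is at least $t$ with probability at most $C_ye^{-t}/\sqrt m$, for some constant $C_y$. In the first case, apply \eqref{eq:upper} to $\imath(X,y)-\log E[e^{\imath(X,y)}]\ge\imath(X,y)$. In the second, the probability is at most $e^{-m\delta-t}$.

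Given $y^n$, some letter $y$ occurs $m\ge n/|\mathcal{Y}|$ times. Let $T'$ be the contribution of the other positions to $\imath(X^n,y^n)$, so that $E[e^{T'}]\le1$. Conditioning on $T'$ gives
\begin{equation*}
\Pr\bigl(\imath(X^n,y^n)\ge t\bigr)\le\frac{C_y}{\sqrt m}E[e^{T'-t}]\le\frac{C_y\sqrt{|\mathcal{Y}|}}{\sqrt n}\,e^{-t}.
\end{equation*}
This yields \eqref{eq:fixedy} with $C=\sqrt{|\mathcal{Y}|}\max_yC_y$.
\end{proof}

\onecolumn
\appendices
\section{Large Deviations Results}
We prove Lemma~\ref{lem:tail}. Write $T_n=V_1+\dots+V_n$, with $T_0=0$. Let $v_-<v_+$ be the smallest and largest values that $V$ takes with positive probability, and let $b=v_+-v_-$.

\subsection{The tilted distribution}
Let $Q$ be the measure under which the $V_i$ are i.i.d.\ with $Q(V=v)=e^v\Pr(V=v)$. Under $Q$, the variable $V$ has mean $\mu$ and variance $\sigma^2\in(0,b^2]$. Define the interval probabilities
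\begin{equation*}
w_n(t)=Q(t\le T_n<t+b).
\end{equation*}
We have $\Pr(T_n\ge t)=E_Q[e^{-T_n}\Ind\{T_n\ge t\}]$. Cutting $[t,\infty)$ into intervals of length $b$ gives
\begin{equation}\label{eq:tilt}
e^{-b}\,w_n(t)\;\le\;e^t\Pr(T_n\ge t)\;\le\;\sum_{k\ge0}e^{-kb}\,w_n(t+kb)\;\le\;\frac{\sup_s w_n(s)}{1-e^{-b}}.
\end{equation}
It therefore suffices to bound $\sup_s w_n(s)$ from above, and $w_n(n\mu)$ from below, by positive multiples of $1/\sqrt n$.

\subsection{An identity for the sum}
For $n\ge1$, let $m_n(t)=E_Q[(T_n-n\mu)\Ind\{T_n\ge t\}]$. The $n$ summands of $T_n-n\mu$ contribute equally to this expectation. Conditioning on $T_{n-1}$, we obtain
\begin{equation}\label{eq:identity}
m_n(t)=n\,E_Q\bigl[(V_n-\mu)\Ind\{V_n\ge t-T_{n-1}\}\bigr]=n\,E_Q\bigl[m_1(t-T_{n-1})\bigr].
\end{equation}
Now
\begin{equation*}
m_1(s)=E_Q[(V-\mu)\Ind\{V\ge s\}]=E_Q[(\mu-V)\Ind\{V<s\}]
\end{equation*}
is at most $b$ and vanishes outside $(v_-,v_+]$. On that interval it is positive, as the first expression shows for $s>\mu$ and the second for $s\le\mu$. Since it takes finitely many values, it is at least some $a>0$ there. The event $t-T_{n-1}\in(v_-,v_+]$ has $Q$-probability $w_{n-1}(t-v_+)$, so \eqref{eq:identity} implies
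\begin{equation}\label{eq:sandwich}
a\,n\,w_{n-1}(t-v_+)\;\le\;m_n(t)\;\le\;b\,n\,w_{n-1}(t-v_+).
\end{equation}

\subsection{The two bounds}
Let $\Delta=T_n-n\mu$. Then $E_Q[\Delta]=0$, $E_Q[\Delta^2]=n\sigma^2$, and
\begin{equation*}
E_Q[\Delta^4]=nE_Q[(V-\mu)^4]+3n(n-1)\sigma^4\le4n^2b^2\sigma^2.
\end{equation*}
The function $m_n$ is largest at $t=n\mu$, where it equals $E_Q[\max(\Delta,0)]=\frac12E_Q|\Delta|$. H\"older's inequality gives both $(E_Q|\Delta|)^2\le E_Q[\Delta^2]$ and $(E_Q[\Delta^2])^3\le(E_Q|\Delta|)^2\,E_Q[\Delta^4]$. Hence
\begin{equation}\label{eq:moments}
m_n(t)\le\frac{\sigma\sqrt n}{2}\quad\text{for all }t,
\qquad\text{and}\qquad
m_n(n\mu)\ge\frac{\sigma^2\sqrt n}{4b}.
\end{equation}
The first inequalities in \eqref{eq:sandwich} and \eqref{eq:moments}, with $n+1$ in place of $n$, show that for every $s$,
\begin{equation*}
w_n(s)\le\frac{m_{n+1}(s+v_+)}{a(n+1)}\le\frac{\sigma}{2a\sqrt n}.
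\end{equation*}
For the lower bound, let $q=Q(V=v_+)>0$. Restricting to the event $V_n=v_+$ and using the second inequalities in \eqref{eq:sandwich} and \eqref{eq:moments},
\begin{equation*}
w_n(n\mu)\ge q\,w_{n-1}(n\mu-v_+)\ge\frac{q\,m_n(n\mu)}{bn}\ge\frac{q\sigma^2}{4b^2\sqrt n}.
\end{equation*}
Substituting these two bounds into \eqref{eq:tilt} proves \eqref{eq:lower} and \eqref{eq:upper}, with $c=q\sigma^2e^{-b}/(4b^2)$ and $C=\sigma/\bigl(2a(1-e^{-b})\bigr)$.\hfill$\square$

\end{document}
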